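# The Worst-Case Error of the Sharp Sinkhorn Approximation to the Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sharp Sinkhorn distance is the transport cost of the entropic optimal plan. As the regularization parameter $\lambda$ grows, its error decays exponentially for a fixed pair of histograms, and like $1/\lambda$ for a fixed pair of regular densities. Barycenter and learning problems, however, call for a guarantee that holds for all measures at once. In this work we determine the optimal such guarantee. For the squared Euclidean cost on a convex body in $\mathbb R^d$, the worst-case error is
$$\frac{d-1}{4}\,\frac{\log\lambda}{\lambda}+O\Big(\frac{\log\log\lambda}{\lambda}\Big).$$
The best previous bound had the constant $d/2$, which is the exact constant for the regularized Sinkhorn distance. On the line we show that the error never exceeds $9/(2\lambda)$. In every higher dimension the logarithm is unavoidable, and a typical pair of measures attains the worst case along a sequence of values of $\lambda$.

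## 1 Introduction

Entropic regularization [10] gives two approximations of the Wasserstein distance. The *regularized* Sinkhorn distance is the optimal value of the penalized transport problem. The *sharp* Sinkhorn distance uses the same optimal plan but reports only its transport cost. Luise, Rudi, Pontil and Ciliberto [14] proposed the sharp distance for barycenters and supervised learning, on the grounds that it is the more accurate of the two. Their comparison concerns a fixed pair of histograms, for which the sharp error is exponentially small in $\lambda$ [9, 17]. The constants in that bound depend on the pair. In both applications one of the measures is an optimization variable, and the number of bins can be very large. It is therefore natural to ask how much of the advantage remains in the worst case over all measures.

For fixed marginals the question is well understood in the regular cases. The sharp error is of order $\lambda^{-2}$ in regular semi-discrete problems [2]. Malamut and Sylvestre [15], in the work closest to this one, proved that it is of order $1/\lambda$ for densities of finite entropy. Recent expansions of the entropic problem for fixed marginals are given in [5, 16]. The known uniform bounds are weaker, because they are inherited from the regularized distance. They give $O(\log n/\lambda)$ for $n$ bins [1], and $O(d\log\lambda/\lambda)$ in dimension $d$ [12]. The leading constant in the latter was reduced to $d/2$ in [7, 11]. To our knowledge, it was not known whether the sharp distance needs the factor $\log\lambda$ at all.

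This work makes three contributions. First, we prove a uniform bound with leading constant $(d-1)/4$. For images, where $d=2$, this is a quarter of the previous constant. Second, we construct measures that attain the bound, and show that they exist arbitrarily close to any given pair. Third, we prove that on the line the error is $O(1/\lambda)$ with an absolute constant. These results yield guarantees for barycenters and for the estimator of [14] that do not depend on the number of bins.

## 2 Background: Optimal Transport and Sinkhorn Distances

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $\mathcal P(\Omega)$ be the set of probability measures on $\Omega$ with the weak topology, and $\Pi(\mu,\nu)$ the set of couplings of $\mu$ and $\nu$. The squared Wasserstein distance is
$$W(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\mathrm{cost}(\pi),\qquad \mathrm{cost}(\pi)=\int|x-y|^2\,d\pi .$$
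We write $H$ for Shannon entropy, $h$ for differential entropy and $|A|$ for the volume of a set $A$. The mutual information of a coupling is $\mathrm{MI}(\pi)=\mathrm{KL}(\pi\,|\,\mu\otimes\nu)$.

**Sinkhorn Distances.** For $\lambda>0$, the regularized and sharp Sinkhorn distances are
$$\widetilde S_\lambda(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\mathrm{cost}(\pi)+\frac1\lambda\mathrm{MI}(\pi),\qquad S_\lambda(\mu,\nu)=\mathrm{cost}(\pi_\lambda),\tag{1}$$
where $\pi_\lambda$ is the unique minimizer. Thus $W\le S_\lambda\le\widetilde S_\lambda$.

In [14] the penalty is the negative Shannon entropy of the plan. This gives the same $\pi_\lambda$ and the same $S_\lambda$. We use the normalization (1) because, with the other one, the regularized error is unbounded as the number of bins grows.

We will use two known facts. The plan $\pi_\lambda$ is weakly continuous in $(\mu,\nu)$ [13, Thm. 1.4], so $S_\lambda$, like $W$, is continuous on $\mathcal P(\Omega)^2$. For a fixed pair of finitely supported measures, $S_\lambda-W$ decays exponentially in $\lambda$ [9].

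**Dual Slack.** Suppose that $D(x,y)=f(x)+g(y)-x\cdot y$ is nonnegative and vanishes on the support of some coupling of $\mu$ and $\nu$. Then that coupling is optimal, and
$$\mathrm{cost}(\pi)-W(\mu,\nu)=2\int D\,d\pi\qquad\text{for all }\pi\in\Pi(\mu,\nu).\tag{2}$$
We call $D$ a *slack*. By Kantorovich duality there is always a slack with $f=\varphi$ convex and $g=\varphi^*$ its conjugate. Every slack satisfies
$$(x'-x)\cdot(y'-y)=D(x',y)+D(x,y')-D(x,y)-D(x',y')\le D(x',y)+D(x,y').\tag{3}$$

## 3 Motivation: Guarantees That Hold for All Inputs

The quantity of interest is
$$\mathrm{Err}(\lambda)=\sup_{\mu,\nu\in\mathcal P(\Omega)}\big(S_\lambda(\mu,\nu)-W(\mu,\nu)\big).$$
By continuity, the supremum is unchanged if we restrict it to histograms on arbitrarily fine grids, or to smooth positive densities. Its counterpart for the regularized distance is known [7, 11]. We recall a short proof in Appendix A.

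**Proposition 1.** *As $\lambda\to\infty$,*
$$\sup_{\mu,\nu\in\mathcal P(\Omega)}\big(\widetilde S_\lambda(\mu,\nu)-W(\mu,\nu)\big)=\frac d2\,\frac{\log\lambda}{\lambda}+O\Big(\frac1\lambda\Big).$$

This rate is attained by the uniform distribution, where the logarithm comes entirely from the penalty term. One might expect it to disappear when the penalty is dropped. The next example shows how it can enter the transport cost instead.

**Example 1 (Two competing plans).** Let $d\ge2$ and $0<\gamma\le1/20$. Let $Z$ be a set of $N$ points in the ball of radius $1/10$ centered at the origin of $\mathbb R^{d-1}$, at mutual distance at least $\eta$, where $0<\eta\le1$. With $t_z=\sqrt{1+|z|^2}$, define
$$a=e_1-e_d,\qquad b=(\tfrac12-\gamma)e_1+e_d,\qquad u_z=a+(z,t_z),\qquad v_z=b+(z,-t_z).$$
Let $\mu$ give mass $1/4$ to each of the *heavy* points $\pm a$, and mass $1/(4N)$ to each of the *light* points $\pm u_z$. Define $\nu$ in the same way from $\pm b$ and $\pm v_z$. Consider two couplings:

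- $\pi^A$ matches heavy with heavy and light with light, on the pairs $\pm(a,-b)$ and $\pm(u_z,v_z)$.
- $\pi^B$ matches heavy with light, uniformly on the $4N$ pairs $\pm(a,v_z)$ and $\pm(u_z,b)$.

In Appendix A we exhibit a slack that equals $0$ on the pairs of $\pi^A$, equals $\gamma$ on those of $\pi^B$, and is at least $\eta^2/4$ on all others. So $\pi^A$ is optimal, and $\pi^B$ costs $2\gamma$ more. On the other hand,
$$\mathrm{MI}(\pi^A)=\log4+\tfrac12\log N,\qquad \mathrm{MI}(\pi^B)=\log 4 .$$
Problem (1) therefore prefers $\pi^B$ to $\pi^A$ until the excess cost $2\gamma$ reaches $\log N/(2\lambda)$. The remaining pairs are negligible when $\eta^2$ is a large multiple of $\log\lambda/\lambda$. This allows $N\approx\lambda^{(d-1)/2}$, and suggests an error of $\frac{d-1}{4}\log\lambda/\lambda$.

**Main Challenge.** Example 1 is a very particular configuration. The difficulty is to show that no other pair of measures does worse, including singular measures with structure at many scales. No regularity of the potentials is available for this purpose.

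## 4 Worst-Case Error of the Sharp Sinkhorn Distance

Our main result states that Example 1 is extremal to leading order.

**Theorem 2.** *For every $d\ge1$, as $\lambda\to\infty$,*
$$\mathrm{Err}(\lambda)=\frac{d-1}{4}\,\frac{\log\lambda}{\lambda}+O\Big(\frac{\log\log\lambda}{\lambda}\Big),$$
*where the implied constant depends only on $\Omega$.*

We outline the upper bound here. The complete proof is in Appendices B and C.

*Sketch of the proof.* Put $\delta=1/\lambda$. We group the points $x$ into cells on which the function $D(x,\cdot)+\delta$ changes by at most a constant factor, and do the same for the points $y$. Let $I$ and $J$ be the cells of a pair drawn from $\pi_\lambda$. Comparing $\pi_\lambda$ with a block approximation [6] of the optimal plan gives
$$\lambda(S_\lambda-W)\le\tfrac12\big(H(I|J)+H(J|I)\big)+O(1).$$

Each cell comes with two ellipsoids, one in its own space and one in the opposite space. The product of their volumes is a constant times $\delta^d$. Draw $X,Y$ uniformly from the ellipsoids of the first kind attached to $I,J$, and $Y^*,X^*$ from those of the second kind. Up to lower order terms,
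$$2\big(H(I|J)+H(J|I)\big)\le 2d\log\lambda+\big[h(X|Y)+h(Y|X)\big]+\big[h(Y^*|Y)+h(X^*|X)\big].$$

Both brackets are controlled by one random variable $\sigma$, which measures how far $X$ is from being central in a sublevel set of $D(\cdot,Y)$. If $\sigma$ is large, then $X$ lies in a thin layer near the boundary of this set. We show that the first bracket is at most $d\log\delta-\mathbb E\log\sigma$. If $\sigma$ is small, then (3) confines $Y^*$ to a thin slab or $X^*$ to a small ball. We show that the second bracket is at most $\log\delta+\mathbb E\log\sigma$. The terms in $\sigma$ cancel, and the right side above becomes $(d-1)\log\lambda$. ∎

The cells are a version of Macbeath regions [4]. Counting such regions through the product of a primal and a dual volume is an idea from polytope approximation [3]. Without the term in $\sigma$, the bound on the first bracket follows from the dynamic formulation of entropic transport [8, Eq. (4)]. The new ingredient is the cancellation of $\sigma$ between the two bounds.

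**The One-Dimensional Case.** For $d=1$ the leading term in Theorem 2 vanishes. A separate argument, given in Appendix D, removes the iterated logarithm and the dependence on the domain.

**Theorem 3.** *For all compactly supported probability measures $\mu,\nu$ on $\mathbb R$ and all $\lambda>0$,*
$$S_\lambda(\mu,\nu)-W(\mu,\nu)\le\frac{9}{2\lambda}.$$

The order is optimal. If $\mu=\nu$ is uniform on two points at distance $\lambda^{-1/2}$, the error equals $1/((1+e)\lambda)$.

**Fixed Pairs of Measures.** The measures in Example 1 depend on $\lambda$. The worst case is also attained by a single pair, and such pairs are typical in the sense of Baire category.

**Theorem 4.** *Let $d\ge2$. For all $(\mu,\nu)$ in a dense $G_\delta$ subset of $\mathcal P(\Omega)^2$,*
$$\limsup_{\lambda\to\infty}\frac{\lambda}{\log\lambda}\,(S_\lambda-W)=\frac{d-1}{4},\qquad\text{while}\qquad\liminf_{\lambda\to\infty}\lambda^k(S_\lambda-W)=0\quad\text{for every }k .$$

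In particular, the $O(1/\lambda)$ rate of [15] does not extend to general marginals when $d\ge2$, even with a constant that depends on the marginals.

**Remark 1 (Bad values of $\lambda$ are rare).** For a fixed pair, $\lambda\mapsto\lambda(\widetilde S_\lambda-W)$ is concave and nonnegative, with supergradient $S_\lambda-W$. Proposition 1 then gives
$$\frac1{\log\Lambda}\int_1^\Lambda\lambda(S_\lambda-W)\,\frac{d\lambda}{\lambda}\le\frac d2+o(1).$$
So the sharp error is $O(1/\lambda)$ on logarithmic average. The behavior in Theorem 4 consists of sparse peaks, which the leading term of the regularized distance does not detect.

## 5 Barycenters and Learning with the Sharp Sinkhorn Loss

Let $\mathcal Y\subset\mathcal P(\Omega)$ be a closed set of outputs, for instance the histograms on a grid. Let $\rho$ be a distribution on $\mathcal X\times\mathcal Y$, where $\mathcal X$ is an input space. For measurable $f:\mathcal X\to\mathcal Y$, define the risks
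$$\mathcal E(f)=\int W(f(x),y)\,d\rho,\qquad \mathcal E_\lambda(f)=\int S_\lambda(f(x),y)\,d\rho .$$

**Corollary 5.** *For every $\mathcal Y$, $\rho$ and $f$,*
$$\mathcal E(f)-\inf\mathcal E\le\mathcal E_\lambda(f)-\inf\mathcal E_\lambda+\mathrm{Err}(\lambda).$$

*Proof.* We have $\mathcal E\le\mathcal E_\lambda\le\mathcal E+\mathrm{Err}(\lambda)$. ∎

When $\mathcal X$ is a single point, this says that a sharp Sinkhorn barycenter minimizes the Wasserstein barycenter functional up to $\mathrm{Err}(\lambda)$. In general, any estimator that is consistent for the sharp loss, such as that of [14], has limiting excess Wasserstein risk at most $\mathrm{Err}(\lambda)$. This is at most $9/(2\lambda)$ for histograms on a line, and $(\frac14+o(1))\log\lambda/\lambda$ for images, at every resolution.

**Remark 2 (Choice of $\lambda$).** For $d\ge2$, the smallest $\lambda$ that guarantees $S_\lambda-W\le\varepsilon$ for all inputs is $\big(\frac{d-1}4+o(1)\big)\varepsilon^{-1}\log(1/\varepsilon)$ as $\varepsilon\to0$.

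## 6 Discussion

We determined how well the sharp Sinkhorn distance approximates the Wasserstein distance uniformly over its inputs. On the line it improves on the regularized distance by a factor of order $\log\lambda$. In dimension $d\ge2$ the two have the same worst-case order, and the sharp distance is better by the asymptotic factor $2d/(d-1)$.

We have not identified the second-order term in Theorem 2 or the best constant in Theorem 3, and we do not claim that Corollary 5 is tight. The proofs use the bilinear identity (3), so other ground costs remain open.

# Supplementary Material

## A Proofs for Section 3

**Proof of Proposition 1.** Let $(X,Y)$ follow an optimal plan. Let $L$ be the cube containing $X+Y$ in a grid of side $\lambda^{-1/2}$, and let $(X',Y')$ be a conditionally independent copy of $(X,Y)$ given $L$. The coupling $(X,Y')$ has mutual information at most $H(L)\le\frac d2\log\lambda+O(1)$. Its excess cost is
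$$\mathbb E\,(X-X')\cdot(Y-Y')\le\tfrac14\mathbb E|X+Y-X'-Y'|^2\le\frac{d}{4\lambda}.$$
This proves the upper bound.

For the lower bound, let $\mu=\nu$ be uniform on $\Omega$. Gaussians maximize entropy for a given second moment, so a coupling of cost $s$ has mutual information at least
$$\log|\Omega|-h(X-Y)\ge\log|\Omega|-\tfrac d2\log(2\pi es/d).$$
Adding $\lambda s$ and minimizing over $s$ gives $\lambda\widetilde S_\lambda\ge\frac d2\log(\lambda/\pi)+\log|\Omega|$. ∎

**The slack in Example 1.** Define even functions on the two supports by
$$f(\pm a)=0,\quad f(\pm u_z)=u_z\cdot b-\tfrac12,\qquad g(\pm b)=\tfrac12+\gamma,\quad g(\pm v_z)=a\cdot v_z+\gamma .$$
Let $D(x,y)=f(x)+g(y)-x\cdot y$, so that $D(-x,-y)=D(x,y)$. Since $a\cdot b=-\frac12-\gamma$,
$$D(a,-b)=0,\qquad D(a,v_z)=D(u_z,b)=\gamma,\qquad D(a,b)=1+2\gamma .$$
For two light points,
$$D(u_z,v_{z'})=(u_z-a)\cdot(b-v_{z'})-1=t_zt_{z'}-z\cdot z'-1=\tfrac12\big(|z-z'|^2-(t_z-t_{z'})^2\big).$$
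As $|t_z-t_{z'}|\le|z-z'|/10$, this lies between $|z-z'|^2/4$ and $|z-z'|^2/2\le0.02$. Finally,
$$a\cdot v_z=-\tfrac12-\gamma+z_1+t_z\ge0.35,\qquad u_z\cdot b=-\tfrac12-\gamma+(\tfrac12-\gamma)z_1+t_z\ge0.4 .$$
Hence $D(a,-v_z)=\gamma+2a\cdot v_z\ge0.7$ and $D(u_z,-b)=\gamma+2u_z\cdot b\ge0.8$. Also,
$$D(u_z,-v_{z'})=2\big(f(u_z)+g(v_{z'})\big)-D(u_z,v_{z'})\ge0.48 .$$
This covers all pairs and gives the values stated in Example 1.

## B Proof of the Upper Bound in Theorem 2

Dilating both measures by a factor $r$ turns $\lambda(S_\lambda-W)$ into the same quantity at parameter $r^2\lambda$. We may therefore assume that $\Omega$ lies in the unit ball. Throughout this appendix, $\lambda\ge16$, $\delta=1/\lambda$ and $\ell=\log\log\lambda\ge1$. The constants $c,C>0$ depend only on $d$ and may change from line to line.

### B.1 Choice of the slack

An optimal plan $\pi_0$ is concentrated on the subdifferential of a convex $1$-Lipschitz function $\varphi_0:\mathbb R^d\to\mathbb R$ with $\varphi_0(0)=0$. Set
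$$\varphi(x)=\varphi_0(x)+\tfrac12(|x|-1)_+^2,\qquad D(x,y)=\varphi(x)+\varphi^*(y)-x\cdot y .$$
Since $\varphi\ge\varphi_0$ with equality on $\Omega$, the function $D$ vanishes on the support of $\pi_0$.

From $\big|\varphi(x)-\frac12|x|^2\big|\le2|x|$ we get $\big|\varphi^*(y)-\frac12|y|^2\big|\le2|y|+2$, and so
$$\big|D(x,y)-\tfrac12|x-y|^2\big|\le2(|x|+|y|+1).\tag{4}$$
Thus $D$ is finite on $\mathbb R^d\times\mathbb R^d$ and convex in each variable. Each of the functions $D(x,\cdot)$ and $D(\cdot,y)$ attains the value $0$.

Eq. (4) has two further consequences, with constants independent of $\mu$ and $\nu$. First, $D$ is bounded and Lipschitz on bounded sets. Second, a bound on $D(x,y)$ and on one of $|x|,|y|$ gives a bound on the other.

### B.2 Cells and their ellipsoids

**Lemma 6.** *There are finitely many points $x_i\in\Omega$, a measurable index map $x\mapsto i(x)$ on $\Omega$, and ellipsoids $P_i,P_i^*\subset\mathbb R^d$ with the following properties.*

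*(a) If $i(x)=i$ or $x\in P_i$, then for all $y\in\mathbb R^d$,*
$$e^{-1}\le\frac{D(x,y)+\delta}{D(x_i,y)+\delta}\le e .$$

*(b) $D(x_i,y)\le\delta$ for $y\in P_i^*$, and $|P_i|\,|P_i^*|=c\,\delta^d$.*

*(c) The $P_i$ are pairwise disjoint, and no point lies in more than $C$ of the $P_i^*$.*

*Proof.* *Step 1. Local norms.* For each $x$, the set $B(x)=\{y:D(x,y)\le\delta\}$ is a convex body. By John's theorem there are a point $m_x$ and a centered ellipsoid $E_x$ with
$$m_x+E_x\subset B(x)\subset m_x+dE_x .$$
Define
$$\|\xi\|_x=\frac{2d}{\delta}\max_{w\in E_x}\xi\cdot w ,$$
so that $|\xi\cdot(y-y')|\le\delta\|\xi\|_x$ for all $y,y'\in B(x)$.

Choose $y_x$ with $D(x,y_x)=0$. For any $y$, convexity shows that $y_x+s(y-y_x)\in B(x)$ when $s=\delta/(D(x,y)+\delta)$. Therefore
$$|\xi\cdot(y-y_x)|\le\|\xi\|_x\,\big(D(x,y)+\delta\big)\qquad\text{for all }\xi,y\in\mathbb R^d.\tag{5}$$

Now let $x'=x+\xi$ with $\|\xi\|_x\le1/8$. By (3),
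$$D(x',y)-D(x,y)=D(x',y_x)-\xi\cdot(y-y_x).$$
Taking $y=y_{x'}$ and using (5) gives $0\le D(x',y_x)\le\delta/8$. Using (5) again, for general $y$,
$$|D(x',y)-D(x,y)|\le\tfrac14\big(D(x,y)+\delta\big).\tag{6}$$

*Step 2. Construction.* The function
$$\varrho(x,x')=\sup_y\Big|\log\frac{D(x',y)+\delta}{D(x,y)+\delta}\Big|$$
is symmetric and satisfies the triangle inequality. By (6), $\|x'-x\|_x\le1/8$ implies $\varrho(x,x')<1/2$.

Let $\{x_i\}$ be a maximal subset of $\Omega$ with pairwise $\varrho$-distances at least $1$. It is finite, because $\Omega$ is compact and every point has a neighborhood containing at most one $x_i$. Let $i(x)$ be the first index with $\varrho(x,x_i)\le1$. This is measurable, since $\varrho(\cdot,x_i)$ is lower semicontinuous. Set
$$P_i=\{x:\|x-x_i\|_{x_i}\le\tfrac18\},\qquad P_i^*=m_{x_i}+\tfrac12E_{x_i}.$$
Then (a) holds and the $P_i$ are disjoint. The ellipsoid $P_i-x_i$ is $\delta/(16d)$ times the polar of $E_{x_i}$, which gives (b).

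*Step 3. Bounded overlap.* Let $y\in P_i^*\cap P_j^*$ and $w\in\frac12E_{x_i}$. Then $y\in B(x_j)$ and $y\pm w\in B(x_i)$. The inequality in (3) gives $|(x_j-x_i)\cdot w|\le2\delta$, that is,
$$\|x_j-x_i\|_{x_i}\le8d .$$
The identity in (3) then gives $D(x_j,y+w)\le4\delta$. Applying (5) at $x_j$ to the points $y+w$ and $y$ yields $|\xi\cdot w|\le7\delta\|\xi\|_{x_j}$. Hence $\|\xi\|_{x_i}\le28d\,\|\xi\|_{x_j}$, and the same holds with $i$ and $j$ exchanged.

Fix $y$ and one index $i$ with $y\in P_i^*$. The sets $P_j$ with $y\in P_j^*$ are disjoint, have volume at least $c|P_i|$, and lie in the $\|\cdot\|_{x_i}$-ball of radius $C$ around $x_i$. So there are at most $C$ of them. ∎

The proof uses only properties of $D$ that are symmetric in its two arguments. Exchanging the arguments gives points $y_j\in\Omega$, an index map $j(y)$, and ellipsoids $Q_j,Q_j^*$ with the corresponding properties.

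### B.3 The conditional entropy bound

**Lemma 7.** *For every random pair of indices $(I,J)$,*
$$H(I|J)+H(J|I)\le\frac{d-1}{2}\log\lambda+C\log\big(1+\lambda\,\mathbb E D(x_I,y_J)\big)+C\ell .$$

We will repeatedly use the following fact. Suppose that a label $L$ takes at most $m$ values, and that a random vector $U$ lies almost surely in a set $A(V,L)$ determined by $V$ and $L$. Then
$$h(U|V)\le h(U|V,L)+H(L)\le\mathbb E\log|A(V,L)|+\log m .\tag{7}$$
Our labels will be signs, and roundings to a power of two of quantities between $c\delta^{C}$ and $C\delta^{-C}$. For these, $\log m\le C\ell$.

*Proof.* *Step 1. Reduction to bounded slack.* Let $L\ge0$ be the least integer with $D(x_I,y_J)\le2^L\delta$. By (4), it takes $O(\log\lambda)$ values. Conditioning on $L$ therefore lowers $H(I|J)+H(J|I)$ by at most $C\ell$. By Jensen's inequality,
$$\mathbb E\log2^L\le\log2+\log\big(1+\lambda\mathbb ED(x_I,y_J)\big).$$
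We may thus assume that $L$ is constant. Put $\Delta=2e^2\,2^L\delta$, so that $\delta\le\Delta\le C$. It suffices to prove
$$2\big(H(I|J)+H(J|I)\big)\le(d-1)\log\lambda+(d+1)\log(\lambda\Delta)+C\ell .\tag{8}$$

*Step 2. Passing to differential entropies.* Given $(I,J)$, draw independently and uniformly
$$X\in P_I,\qquad Y^*\in P_I^*,\qquad Y\in Q_J,\qquad X^*\in Q_J^* .$$
By Lemma 6(a) and (b),
$$D(X,Y)\le\Delta,\qquad D(X,Y^*)\le\Delta,\qquad D(X^*,Y)\le\Delta .\tag{9}$$
By Lemma 6(b), (9) and (4), all four vectors have norm at most $C$. Their joint density is bounded, so all the entropies below are finite.

The vector $Y$ determines $J$, and given $J$ it is independent of $(I,X,Y^*)$. Since the $P_i$ are disjoint,
$$h(X|Y)=H(I|J)+\mathbb E\log|P_I| .$$
Since the $P_i^*$ have bounded overlap, $H(I|Y^*,J)\le C$. Hence
$$h(Y^*|Y)=H(I|J)-H(I|Y^*,J)+\mathbb E\log|P_I^*|\ge H(I|J)+\mathbb E\log|P_I^*|-C .$$
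Add these two relations and their counterparts for $H(J|I)$. With Lemma 6(b), we obtain
$$2\big(H(I|J)+H(J|I)\big)\le2d\log\lambda+h(X|Y)+h(Y|X)+h(Y^*|Y)+h(X^*|X)+C.\tag{10}$$

*Step 3. The variable $\sigma$.* Let $K=\{x:D(x,Y)\le2\Delta\}$. This convex body depends only on $Y$. It has diameter at most $C$ and, by (9) and the Lipschitz bound on $D$, it contains the ball of radius $c\delta$ around $X$.

For the rest of this proof, subscripts on vectors denote coordinates. For $k=1,\dots,d$, consider the interval
$$\{x_k:\ x\in K,\ x_{<k}=X_{<k}\}.\tag{11}$$
It depends only on $(Y,X_{<k})$ and contains $X_k$. Let $r_k\le R_k$ be the distances from $X_k$ to its two endpoints. Both lie in $[c\delta,C]$. Define
$$\sigma=\prod_{k=1}^d\Big(1+\frac{R_k}{r_k}\Big).$$
We claim that
$$X-\frac{x-X}{\sigma}\in K\qquad\text{for all }x\in K.\tag{12}$$

To see this, translate so that $X=0$ and start from $p^1=x$. Suppose $p^k\in K$ has its first $k-1$ coordinates equal to zero. Choose $q^k\in K$ with the same property, whose $k$-th coordinate is the endpoint of (11) on the opposite side of $0$ from that of $p^k$ (either endpoint if $p^k_k=0$). A convex combination
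$$p^{k+1}=\alpha_kp^k+(1-\alpha_k)q^k,\qquad\text{with }\alpha_k\ge\frac{r_k}{r_k+R_k},$$
then has its first $k$ coordinates equal to zero.

After $d$ steps we have $0=\alpha x+(1-\alpha)q$ for some $q\in K$, where $\alpha=\prod_k\alpha_k\ge1/\sigma$. Since $0\in K$, it follows that $-\alpha x\in K$, and hence $-x/\sigma\in K$. This proves (12).

*Step 4. The bound for $X$ and $Y$.* The coordinate $X_k$ is within $r_k$ of an endpoint of (11). Applying (7), with a rounding of $r_k$ as the label,
$$h(X_k\,|\,Y,X_{<k})\le\mathbb E\log r_k+C\ell .\tag{13}$$

For $Y$ we reveal the coordinates in the opposite order. Let $s$ be a signed power of two with $R_k/2\le|s|\le R_k$, such that $X_k+s$ belongs to (11). Call a vector $y$ *admissible* if:

- $y_{>k}=Y_{>k}$ and $D(X,y)\le\Delta$;
- there is a point $x$ with $x_{<k}=X_{<k}$, $x_k=X_k+s$ and $D(x,y)\le2\Delta$.

This notion depends only on $(X,Y_{>k},s)$, and $Y$ itself is admissible.

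Let $y,y'$ be admissible, and let $x$ be the point associated with $y$. The vector $x-X$ vanishes in the coordinates below $k$, and $y'-y$ vanishes in those above $k$. By (3),
$$s\,(y'_k-y_k)=(x-X)\cdot(y'-y)\le D(x,y)+D(X,y')\le3\Delta .$$
Exchanging $y$ and $y'$ shows that $|y_k-y_k'|\le3\Delta/|s|\le6\Delta/R_k$. Applying (7) with label $s$,
$$h(Y_k\,|\,X,Y_{>k})\le\log\Delta-\mathbb E\log R_k+C\ell .\tag{14}$$

Sum (13) and (14) over $k$. The chain rule and the inequality $\sigma\le2^d\prod_kR_k/r_k$ give
$$h(X|Y)+h(Y|X)\le d\log\Delta-\mathbb E\log\sigma+C\ell .\tag{15}$$

*Step 5. The bound for $X^*$ and $Y^*$.* For $x\in K$, (3) and (9) give $(x-X)\cdot(Y^*-Y)\le3\Delta$. Applying this to the point in (12) gives $(x-X)\cdot(Y^*-Y)\ge-3\Delta\sigma$. Hence
$$|(x-x')\cdot(Y^*-Y)|\le6\Delta\sigma\qquad\text{for all }x,x'\in K .$$

Let $\tau\in[c\delta,C]$ be the diameter of $K$. Given $Y$ and a rounding of $\sigma$, the vector $Y^*$ lies in a known slab of width at most $C\Delta\sigma/\tau$, and also in the ball of radius $C$. By (7),
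$$h(Y^*|Y)\le\mathbb E\log(\Delta\sigma/\tau)+C\ell .$$

Both $X$ and $X^*$ belong to $K$, so $|X^*-X|\le\tau$. Given $X$ and a rounding of $\tau$, the vector $X^*$ lies in a known ball of volume at most $C\tau^d\le C\tau$. Thus $h(X^*|X)\le\mathbb E\log\tau+C\ell$, and
$$h(Y^*|Y)+h(X^*|X)\le\log\Delta+\mathbb E\log\sigma+C\ell .\tag{16}$$

Substituting (15) and (16) into (10) gives (8). ∎

### B.4 Conclusion

Let $G=\lambda(S_\lambda-W)$, which equals $2\lambda\int D\,d\pi_\lambda$ by (2). Let $I=i(X)$ and $J=j(Y)$, where now $(X,Y)\sim\pi_\lambda$.

Draw $(X_0,Y_0)\sim\pi_0$, and resample $X_1$ from $\mu$ conditioned on the cell of $X_0$. Then $(X_1,Y_0)$ is a coupling of $\mu$ and $\nu$. Its mutual information is at most $H(I)$, and $D(X_1,Y_0)\le e^2\delta$ by Lemma 6(a). The optimality of $\pi_\lambda$ in (1) gives
$$G+\mathrm{MI}(\pi_\lambda)\le2e^2+H(I).$$
By data processing, $\mathrm{MI}(\pi_\lambda)\ge H(I)-H(I|J)$. So $G\le2e^2+H(I|J)$, and symmetrically $G\le2e^2+H(J|I)$.

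Lemma 6(a) also gives $D(x_I,y_J)\le e^2(D(X,Y)+\delta)$. Averaging the two bounds on $G$ and applying Lemma 7,
$$G\le\frac{d-1}{4}\log\lambda+C\log(1+G)+C\ell .$$
This first implies $G\le C\log\lambda$. Substituting back, we get $G\le\frac{d-1}4\log\lambda+C\log\log\lambda$. ∎

## C Proof of the Lower Bound and of Theorem 4

For $d=1$ the lower bound in Theorem 2 is trivial. For $d\ge2$ it follows from a local statement.

**Lemma 8.** *Let $d\ge2$, and let $\mathcal U\subset\mathcal P(\Omega)^2$ be nonempty and open. There is a constant $C_{\mathcal U}$ such that, for every sufficiently large $\lambda$, some pair in $\mathcal U$ satisfies*
$$\lambda(S_\lambda-W)\ge\frac{d-1}4\log\lambda-C_{\mathcal U}\log\log\lambda .$$

*Proof.* *Step 1. Inserting copies of Example 1.* The set $\mathcal U$ contains a pair of uniform measures on distinct interior points $p_1,\dots,p_n$ and $q_1,\dots,q_n$. After a small perturbation the optimal matching is unique, and we label the points so that it is the identity. By strict complementarity in linear programming, there are numbers $f_k,g_m$ such that $f_k+g_m-p_k\cdot q_m$ is zero for $k=m$ and positive otherwise.

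Replace each atom $p_k$ by the image of the first measure of Example 1 under $x\mapsto p_k+rx$, with total mass $1/n$. Replace each $q_k$ in the same way, using the second measure. With $f,g,D$ as in Appendix A, use the potentials
$$p_k+rx\mapsto f_k+r\,q_k\cdot x+r^2f(x),\qquad q_k+ry\mapsto g_k+r\,p_k\cdot y+r^2g(y).$$
The resulting slack $\bar D$ equals $r^2D$ within each copy.

The points and potentials of Example 1 are bounded uniformly in $Z$ and $\gamma$. We can therefore fix $r>0$ and $c_0>0$ such that, for all $Z$ and $\gamma$, the copies are disjoint, the new pair $(\mu,\nu)$ lies in $\mathcal U$, and $\bar D\ge c_0$ between different copies. From now on, $\pi^A$ and $\pi^B$ denote the averages of the corresponding plans over the $n$ copies.

*Step 2. Parameters.* Let $\eta^2=2d\log\lambda/(r^2\lambda)$, and let $Z$ be a maximal $\eta$-separated set in the ball of radius $1/10$. Then $N\asymp(\lambda/\log\lambda)^{(d-1)/2}$. Define $\gamma$ by
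$$2\lambda r^2\gamma=\theta:=\tfrac12\log N-2\log\log N .$$
For large $\lambda$ we have $\eta\le1$ and $0<\gamma\le1/20$. Moreover, $2\lambda\bar D$ equals $0$ on the pairs of $\pi^A$, equals $\theta$ on those of $\pi^B$, and is at least $d\log\lambda$ on all others.

*Step 3. The entropic plan is concentrated on the pairs of $\pi^B$.* Let $\kappa=1$ on heavy points and $\kappa=N^{-1/2}$ on light points. On the product of the two supports, define
$$M(x,y)=\frac{\kappa(x)\kappa(y)}{4n\log^2N}\,e^{-2\lambda\bar D(x,y)} .$$
On each pair of $\pi^B$ we have $M=1/(4nN)=\pi^B$. The pairs of $\pi^A$ have total $M$-mass $1/\log^2N$. All other pairs have total mass at most $n(N+1)^2\lambda^{-d}/\log^2N$, which is less than $1/\log^2N$ for large $\lambda$. So $M$ has total mass $1+\zeta$, with $0\le\zeta\le2/\log^2N$.

Let $\bar M=M/(1+\zeta)$. On $\Pi(\mu,\nu)$, the functional $\lambda\,\mathrm{cost}(\pi)+\mathrm{MI}(\pi)$ differs from $\mathrm{KL}(\pi|\bar M)$ by a constant. Hence
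$$\mathrm{KL}(\pi_\lambda|\bar M)\le\mathrm{KL}(\pi^B|\bar M)=\log(1+\zeta)\le\zeta .$$
By Pinsker's inequality, $\pi_\lambda$ gives mass at least $1-\zeta-\sqrt{\zeta/2}=1-O(1/\log N)$ to the pairs of $\pi^B$. By (2),
$$\lambda(S_\lambda-W)\ge\theta\big(1-O(1/\log N)\big)=\frac{d-1}{4}\log\lambda-O(\log\log\lambda).\qquad∎$$

**Proof of Theorem 4.** For integers $m\ge2$, consider the following subsets of $\mathcal P(\Omega)^2$:
$$\mathcal O_m=\bigcup_{\lambda\ge m}\Big\{\frac{\lambda}{\log\lambda}(S_\lambda-W)>\frac{d-1}4-\frac1m\Big\},\qquad\mathcal O'_m=\bigcup_{\lambda\ge m}\big\{S_\lambda-W<\lambda^{-m}\big\}.$$
They are open by continuity. The set $\mathcal O_m$ is dense by Lemma 8. The set $\mathcal O_m'$ is dense because it contains all finitely supported pairs [9].

The space $\mathcal P(\Omega)^2$ is compact and metrizable. By Baire's theorem, the intersection of all these sets is a dense $G_\delta$. On this intersection the lower limits in the statement vanish, and the upper limit is at least $(d-1)/4$. Theorem 2 gives equality. ∎

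## D Proof of Theorem 3

By continuity, we may assume that $\mu$ and $\nu$ have positive continuous densities on a compact interval. The optimal map $T=\varphi'$ is then an increasing homeomorphism. Put $\delta=1/\lambda$ and $G=\lambda(S_\lambda-W)$.

*Step 1. Blocks.* Proceeding from left to right, divide the support of $\mu$ into intervals $A_1,\dots,A_n$ whose images $B_k=T(A_k)$ satisfy
$$|A_k||B_k|=\delta\quad\text{for }k<n,\qquad |A_n||B_n|\le\delta .$$
The procedure terminates because $|A_k|+|B_k|\ge2\sqrt\delta$ for $k<n$. For $(X,Y)\sim\pi_\lambda$, define $I$ and $J$ by $X\in A_I$ and $Y\in B_J$. These two indices have the same law.

Consider the plan that couples $A_k$ with $B_k$ independently, for each $k$. Its mutual information is $H(I)$. Its excess cost is twice the average covariance of the optimal plan within a block. Each of these covariances is at most $|A_k||B_k|/4$, so the excess is at most $\delta/2$. As in Appendix B.4,
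$$G\le\tfrac12+H(I|J)\le\tfrac12+H(I-J).\tag{17}$$

*Step 2. The mean of $|I-J|$.* For $y\ge T(x)$, the slack $D(x,y)$ is the area of the region $\{(s,t):s\ge x,\ T(s)\le t\le y\}$. For $y\le T(x)$, it is the area of $\{(s,t):s\le x,\ y\le t\le T(s)\}$.

If $I<J$, the region for $(X,Y)$ contains the rectangles $A_k\times B_{k+1}$ with $I<k<J-1$. If $J<I$, it contains the rectangles $A_{k+1}\times B_k$ with $J<k<I-1$. In both cases the rectangles have disjoint interiors, and only indices $k\le n-2$ occur.

Call $k\in\{1,\dots,n-1\}$ an *upper* index if $|A_k||B_{k+1}|\ge\delta$, and a *lower* index otherwise. For $k\le n-2$, the areas of the two rectangles have product $\delta^2$. A lower index $k\le n-2$ therefore satisfies $|A_{k+1}||B_k|\ge\delta$. It follows that
$$\#\{k\text{ upper}:I\le k<J\}+\#\{k\text{ lower}:J\le k<I\}\le2+D(X,Y)/\delta .$$

Since $I$ and $J$ have the same law, $\mathbb P(I\le k<J)=\mathbb P(J\le k<I)$ for every $k$. The left side above thus has expectation $\frac12\mathbb E|I-J|$. By (2),
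$$\mathbb E|I-J|\le4+G .$$

*Step 3. Conclusion.* A nonnegative integer variable with mean $m$ has entropy at most $1+\log(1+m)$. Encode $I-J$ injectively as $2|I-J|$ or $2|I-J|-1$, according to its sign. Then (17) gives
$$G\le\tfrac32+\log(9+2G).$$
The right side has slope less than $1$ in $G$, and at $G=9/2$ it equals $\frac32+\log18<\frac92$. Hence $G<9/2$. ∎
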